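# Exact Limits of Gaussian Transform Coding, and When the Karhunen–Loève Transform Attains Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A transform code applies a linear map to its input and quantizes the coefficients separately. It is the baseline of learned compression, and it also underlies linear hashing and rotation-based quantization of neural networks. For Gaussian data, the Karhunen–Loève transform (KLT, or PCA) is widely described as the optimal map. The classical proofs, however, either allow only orthogonal competitors or let the rate diverge. We remove both restrictions and also allow an arbitrary non-linear decoder.

For isotropic data, orthogonal transforms are optimal in every dimension, at every rate and for every choice of interval quantizers. This follows from a new Gaussian inequality: the variance explained by several quantized projections is at most the sum of the variances that they explain one at a time. For general covariance, the claim is false. Already in the plane, an oblique transform with a linear decoder beats the KLT with optimal entropy-coded quantizers. Finally, every non-singular covariance has a finite rate above which the KLT is exactly optimal.

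## 1 Introduction

A learned compressor trains an analysis transform, a quantizer and a decoder to minimize distortion plus a multiple of the rate [BCM+21, YMT23]. The simplest instance has Gaussian data and a linear analysis transform, and the standard prescription for it is to quantize the principal components. This prescription has been justified at asymptotically high rate [HS63], and at every rate within the class of orthogonal transforms [GZV00]. Trained systems meet neither condition. They work at low rates, their weights are unconstrained, and their decoders are deep networks. To our knowledge, the resulting question has remained open:

> *Is the KLT optimal for Gaussian data at finite rate, among all linear transforms? Can a more powerful decoder change the answer?*

Formally, let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$. We study codes of the form

$$\hat x=u\big(q_1(\langle t_1,x\rangle),\dots,q_d(\langle t_d,x\rangle)\big).\tag{1.1}$$

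The vectors $t_i\in\mathbb R^d$ are arbitrary, each $q_i$ is a scalar quantizer with interval cells, and the decoder $u$ is any function. For $\beta>0$, the cost of the code is

$$\mathbb E\|x-\hat x\|^2+\beta\sum_{i=1}^d R_i .\tag{1.2}$$

Here $R_i$ is either the entropy of the $i$-th index (*entropy coding*) or the logarithm of the number of cells of $q_i$ (*fixed-rate coding*). We write $\mathrm{OPT}_\beta(\Sigma)$ for the infimum of (1.2). We write $\mathrm{KLT}_\beta(\Sigma)$ for the infimum when the $t_i$ form an orthonormal eigenbasis of $\Sigma$.

**Main contributions.** We show that $\mathrm{OPT}_\beta=\mathrm{KLT}_\beta$ fails in general, and that it holds exactly in two regimes. All three conclusions apply to both notions of rate.

- Section 4 treats isotropic data. Theorem 4.2 shows that explained variance is subadditive over quantized projections. Consequently, no transform and no decoder improves on an orthogonal transform with coordinate-wise decoding (Corollary 4.3).
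- Section 5.1 disproves optimality of the KLT for general Gaussian data. Theorem 5.1 gives a two-dimensional counterexample for entropy coding. Proposition 5.2 gives fixed-rate counterexamples at arbitrarily high rates.
- Section 5.2 proves that, for every fixed $\Sigma\succ0$, the KLT is exactly optimal once $\beta$ is small enough (Theorem 5.4). High-resolution theory compares the two costs only up to an error $o(\beta)$.

**Proof techniques.** The optimal decoder outputs the centroid of a polyhedron, which has no usable closed form. For Theorem 4.2, the divergence theorem expresses the explained variance as a sum over facets. Each term then depends on a one-dimensional log-concave marginal, and we control it through the sharp bound on the skewness of log-concave laws.

Theorem 5.1 uses the sparsity of optimal low-rate quantizers. By hypercontractivity, sparse functions of correlated Gaussians barely interact, so one direction can be tilted towards larger variance at negligible cost.

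For Theorem 5.4, we test the reconstruction error against the Stein kernels of the quantizers. This gives a matrix lower bound that is exact for independent coefficients and loses only a second-order term nearby.

## 2 Related Work

**Optimality of the KLT.** Huang and Schultheiss [HS63] introduced the KLT with bit allocation for Gaussian vectors. Goyal, Zhuang and Vetterli [GZV00] proved its optimality at every rate when the transform is orthogonal and the decoder applies its inverse. Non-orthogonal transforms are usually excluded by a high-resolution argument; see [Goy01], and [Jok26] for a recent account aimed at language-model quantization. Effros, Feng and Zeger [EFZ04] showed that the KLT can be suboptimal for *non-Gaussian* sources; see also [AR12]. Our counterexamples are Gaussian.

**Learned compression.** Ballé et al. [BCM+21] argue that orthogonal transforms are near-optimal at high rate, and note that the preferred cell shapes change at lower rates. Lei, Hassani and Saeedi Bidokhti [LHS25] report that trained compressors do no better than scalar quantization on i.i.d. Gaussian data. Corollary 4.3 proves this for square linear encoders and all decoders. Bhadane, Wagner and Acharya [BWA21] establish optimality of the principal directions in a model where quantization is replaced by additive noise.

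**Quantized linear measurements.** The closest predecessor of Theorem 4.2 is due to Shevchenko, Kögler, Hassani and Mondelli [SKHM23]. For isotropic data, they prove that orthogonal encoders are optimal when all coefficients pass through the same odd function and the decoder is linear. We allow different, asymmetric quantizers and any decoder. Their high-dimensional designs for general covariance are oblique, which anticipates the mechanism of Proposition 5.2. Ma, Xu and Maleki [MXM21] optimize the spectrum of rotationally invariant measurements for an expectation propagation decoder, in the high-dimensional limit.

**Scalar quantization.** We use the classical high-resolution limits [GP68, BW82, GLL02]. The very slow convergence of Gaussian quantizers to the Shannon slope at low rate was studied by Marco and Neuhoff [MN06]. Lemma C.1 proves the version that we need.

## 3 Preliminaries

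**Notations.** Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Y$ is a standard normal variable. We write $\circ$ for the entry-wise product and $\succeq$ for the semidefinite order. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$.

**Setup.** A *quantizer* $q$ is a partition of $\mathbb R$ into finitely many non-degenerate intervals. Quantizers with infinitely many cells, such as rounding, are covered by approximation: merging distant cells does not increase the rate and changes the distortion arbitrarily little.

For a cell $J$, let $p_J=\mathbb P(Y\in J)$, and let $c_J$ and $v_J$ be the mean and variance of $Y$ given $Y\in J$. The centroid function $c_q$ equals $c_J$ on $J$. The explained variance and the distortion of $q$ are

$$\gamma(q)=\sum_Jp_Jc_J^2,\qquad D(q)=1-\gamma(q)=\sum_Jp_Jv_J .$$

The rate $R(q)$ is either $H(q)=\sum_Jp_J\log(1/p_J)$ or the logarithm of the number of cells. KLT coefficients are independent, so the best decoder treats them separately. Therefore

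$$\mathrm{KLT}_\beta(\Sigma)=\sum_{j=1}^dL_\beta(\lambda_j),\qquad L_\beta(\lambda):=\inf_q\{\lambda D(q)+\beta R(q)\}.\tag{3.1}$$

Write $x=\Sigma^{1/2}z$ with $z\sim\mathcal N(0,I)$. After rescaling the quantizers, the coefficients in (1.1) become $y=Bz$, where $B$ has unit rows $b_i$. A zero row is replaced by any unit vector together with the one-cell quantizer. Set

$$Q=(q_i(y_i))_i,\qquad G=BB^\top,\qquad E=\mathbb E\,\mathrm{Cov}(z\mid Q).$$

The best decoder is the conditional mean, and its distortion is $\mathrm{Tr}[\Sigma E]$. We write $Q_{-i}$ for $Q$ without its $i$-th entry.

We will use the following continuity property twice. For fixed quantizers and a fixed decoder, the distortion is continuous in $B$, and the rates do not depend on $B$. Continuity follows from dominated convergence, since each $y_i$ hits a threshold with probability zero.

## 4 Main Results

In this section the number $n$ of coefficients is arbitrary. Let

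$$\Gamma:=\mathbb E\big\|\mathbb E[z\mid Q]\big\|^2=d-\mathrm{Tr}[E]$$

be the variance explained by all indices together. We first express $\Gamma$ through one-dimensional quantities. For a cell $J$ of $q_i$ and a value $C$ of $Q_{-i}$, define

$$\psi_{i,C}(t)=\mathbb P(Q_{-i}=C\mid y_i=t),\qquad c_{i,J,C}=\mathbb E[y_i\mid y_i\in J,\ Q_{-i}=C].$$

**Lemma 4.1.** *Suppose that $b_1,\dots,b_n$ are linearly independent. Then the functions $\psi_{i,C}$ are positive, continuous and log-concave, and $\sum_C\psi_{i,C}=1$. Moreover,*

$$\Gamma=\sum_{i=1}^n\ \sum_{J=(a,a')\in q_i}\ \sum_C c_{i,J,C}\,\big[\varphi(a)\psi_{i,C}(a)-\varphi(a')\psi_{i,C}(a')\big],\tag{4.1}$$

*where terms at infinite endpoints are zero.*

The proof is in Appendix A.

### 4.1 Fundamental Limits: Explained Variance Is Subadditive

**Theorem 4.2.** *For all $n,d\ge1$, all unit vectors $b_1,\dots,b_n\in\mathbb R^d$ and all quantizers $q_1,\dots,q_n$,*

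$$\Gamma\le\sum_{i=1}^n\gamma(q_i).\tag{4.2}$$

*Equality holds if the $b_i$ are orthonormal.*

Other measures of quality do not behave this way. Two fine uniform quantizers with interleaved thresholds, applied to the same direction, roughly quadruple the signal-to-noise ratio of one. The restriction to intervals is also needed. The bit $\mathbf 1\{|Y|>1\}$ explains no variance alone, yet it adds to the variance explained by $\mathrm{sign}(Y)$.

*Proof sketch of Theorem 4.2.* Fix a cell $J=(a,a')$ of $q_i$. The other indices can move its centroid $c_{i,J,C}$ in either direction. In (4.1), however, $C$ is weighted by its conditional law at an endpoint of $J$. We show that, under this law, the centroid moves on average towards that endpoint:

$$\sum_C\psi_{i,C}(a)\,c_{i,J,C}\ \le\ c_J\ \le\ \sum_C\psi_{i,C}(a')\,c_{i,J,C}.\tag{4.3}$$

Among log-concave reweightings with a given normalized endpoint value $h$, an exponential tilt puts the centroid farthest from the endpoint. The product of $h$ and this largest distance is concave in $h$, because log-concave laws have skewness at most $2$. Jensen's inequality gives (4.3), and substituting into (4.1) gives (4.2). The full argument is in Appendix B. ∎

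### 4.2 Orthogonal Transforms Attain the Limit

**Corollary 4.3.** *Let $\Sigma=\sigma^2I$. Every code (1.1) satisfies*

$$\mathbb E\|x-\hat x\|^2\ge\sigma^2\sum_{i=1}^dD(q_i).$$

*An orthogonal transform with the same normalized quantizers and centroid decoding attains this bound at the same rate. In particular, $\mathrm{OPT}_\beta(\sigma^2I)=\mathrm{KLT}_\beta(\sigma^2I)$ for all $\beta>0$.*

*Proof.* By (4.2), $\mathrm{Tr}[E]\ge d-\sum_i\gamma(q_i)=\sum_iD(q_i)$, with equality for orthogonal $B$. ∎

**Hashing and one-bit measurements.** Every two-cell quantizer has $\gamma\le2/\pi$. Hence any $n\le d$ affine hyperplanes, followed by any decoder, leave a mean squared error of at least $d-2n/\pi$. Orthogonal hyperplanes through the origin attain this value.

**Fisher information.** Suppose that $Q$ is computed from a sample of $\mathcal N(\theta,I)$. Its score for $\theta$ is the conditional mean of the centered sample (see [BHÖ20]). So (4.2) also says that the trace of the Fisher information is subadditive over quantized projections of a single sample, however they are correlated.

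## 5 Extension to General Covariance

When the eigenvalues differ, correlating the coefficients has a benefit, since it shifts precision towards the directions of larger variance. We first show that this benefit can outweigh the redundancy it creates. We then show that, for a fixed covariance, it cannot do so at high rate.

### 5.1 The KLT Is Not Always Optimal

**Theorem 5.1.** *Consider entropy coding in dimension $d=2$. There exist $\Sigma\succ0$ and $\beta>0$ such that*

$$\mathrm{OPT}_\beta(\Sigma)<\mathrm{KLT}_\beta(\Sigma).$$

*The improvement is achieved by an invertible transform and a linear decoder.*

The right-hand side is optimized over all quantizers and all rate allocations. Time sharing does not lower it. Neither does joint entropy coding, because the KLT indices are independent.

*Proof sketch of Theorem 5.1.* Take $\beta=2$, and let $g(\lambda)=\lambda-L_2(\lambda)$ be the saving obtained by coding a component of variance $\lambda$. The KLT saves $g(\lambda_1)+g(\lambda_2)$. The function $g$ is positive for $\lambda>1$ and vanishes to infinite order at $1$.

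We keep $b_1=e_1$ and move $b_2$ to an angle of $60^\circ$ from it. This raises the variance seen by the second coefficient to $\mu=(\lambda_1+3\lambda_2)/4$. For suitable eigenvalues close to $1$, the gain $g(\mu)-g(\lambda_2)$ is at least of order $g(\lambda_1)^{1.1}$. Hypercontractivity bounds the interference between the two coefficients by $O(g(\lambda_1)^{1.2})$. The details are in Appendix C.1. ∎

For fixed-rate coding, the failure is not confined to low rates.

**Proposition 5.2.** *Consider fixed-rate coding in dimension $d=2$. For all $R_0,\delta>0$, there exist $\beta>0$ and $\Sigma$ with $1<\lambda_1/\lambda_2<1+\delta$ such that an optimal KLT code has rate at least $R_0$ and $\mathrm{OPT}_\beta(\Sigma)<\mathrm{KLT}_\beta(\Sigma)$.*

The proof is in Appendix C.2, which also covers the following example. Take $\Sigma=\mathrm{Diag}(5,2)$ and a budget of two bits. The best KLT code has distortion $7-14/\pi\approx2.544$. Two sign bits with $\langle b_1,b_2\rangle=1/2$ achieve $7-57/(4\pi)\approx2.464$.

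### 5.2 The KLT Is Exactly Optimal Above a Finite Rate

The *Stein kernel* of a quantizer is defined on each cell $J=(a,a')$ by

$$\tau(t)=\frac1{\varphi(t)}\int_t^{a'}(s-c_J)\varphi(s)\,ds .\tag{5.1}$$

This is the usual Stein kernel [Ste86] of the Gaussian law restricted to $J$. Let $\tau_i$ be the kernel of $q_i$, and set

$$\mathsf D=\mathrm{Diag}\big(D(q_1),\dots,D(q_d)\big),\qquad \mathsf T_{ij}=\mathbb E[\tau_i(y_i)\tau_j(y_j)].$$

**Proposition 5.3.** *For every invertible $B$ with unit rows and all quantizers,*

$$BEB^\top\ \succeq\ \mathsf D-(G^{-1}-I)\circ\mathsf T .\tag{5.2}$$

This bound holds at every rate, and it is an equality when $G=I$.

**Theorem 5.4.** *Consider either notion of rate. For every $\Sigma\succ0$ there exists $\beta_0>0$ such that*

$$\mathrm{OPT}_\beta(\Sigma)=\mathrm{KLT}_\beta(\Sigma)\qquad\text{for all }0<\beta<\beta_0 .$$

Repeated eigenvalues are allowed. By Proposition 5.2, in the fixed-rate case $\beta_0$ cannot be chosen uniformly over any neighborhood of $\Sigma=I$.

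*Proof sketch of Theorem 5.4.* Suppose that some codes beat the KLT along a sequence $\beta\to0$. Shannon's lower bound forces their distortion to be $O(\beta)$ and their redundancy to be $O(1)$. Theorem 4.2 then shows that every single quantizer is fine, and it follows that $B$ stays away from singular matrices.

Let $W=B^{-\top}\Sigma B^{-1}$, and let $\theta$ measure the off-diagonal parts of $G$ and $W$. By (5.2), the cost is at least $\sum_iL_\beta(W_{ii})-o(\beta)\theta^2$. A quantitative form of Hadamard's inequality gives $\sum_iL_\beta(W_{ii})\ge\mathrm{KLT}_\beta(\Sigma)+c\beta\theta^2$. Both terms carry the factor $\theta^2$, so the second dominates however small $\theta$ is. The complete proof is in Appendix D. ∎

## 6 Discussion

**What training can gain.** For isotropic Gaussian data, learning a square linear encoder or a deep decoder gains nothing over a fixed rotation with optimized scalar quantizers. For anisotropic data, even a linear encoder and decoder can gain, so a learned transform that differs from PCA need not indicate a failure of optimization. The gain established in Theorem 5.1 is very small. We have not determined the largest possible gain, the optimal transform when the KLT fails, or an explicit value of $\beta_0$.

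**Richer codes.** Our optimality results charge each index separately, as a factorized entropy model does. They do not cover joint entropy coding. Theorem 4.2 remains valid for $n>d$, but we do not claim that it is tight there. We also do not know whether it extends from intervals to convex cells in higher dimension. Such an extension would cover product quantization and lattice codes.

## A Closed Form for the Explained Variance

The published results (F1)–(F6) used in the appendices are stated in Appendix E.

*Proof of Lemma 4.1.* Given $y_i=t$, the other coefficients form a non-degenerate Gaussian vector. Its mean is linear in $t$, and its covariance does not depend on $t$. Thus $\psi_{i,C}$ is the convolution of a Gaussian density with the indicator of a box, evaluated along a line. It is positive and continuous, and it is log-concave by (F1). Clearly $\sum_C\psi_{i,C}=1$.

Each value of $Q$ corresponds to a polyhedron

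$$P=\{z:\ a_i<\langle b_i,z\rangle<a_i'\ \text{ for all }i\}.$$

Let $J_i=(a_i,a_i')$, and let $C_i$ be the value of $Q_{-i}$ on $P$. The facet of $P$ in $\{y_i=a_i\}$ has outer normal $-b_i$ and Gaussian surface measure $\varphi(a_i)\psi_{i,C_i}(a_i)$. The opposite facet has normal $b_i$ and measure $\varphi(a_i')\psi_{i,C_i}(a_i')$. The standard Gaussian density $\varphi_d$ satisfies $\nabla\varphi_d=-z\varphi_d$, so the divergence theorem gives

$$\mathbb E[z\mathbf 1_P]=\sum_ib_i\big[\varphi(a_i)\psi_{i,C_i}(a_i)-\varphi(a_i')\psi_{i,C_i}(a_i')\big].$$

Take the inner product with $m_P=\mathbb E[z\mid z\in P]$, and note that $\langle m_P,b_i\rangle=c_{i,J_i,C_i}$. The left-hand side becomes $\mathbb P(P)\|m_P\|^2$. Summing over $P$ yields (4.1). ∎

## B Proof of Subadditivity (Section 4.1)

**Lemma B.1 (Endpoint inequality).** *Let $J=(a,a')$ with $a$ finite. Let $\{\psi_C\}$ be finitely many positive, continuous, log-concave functions on $\mathbb R$ that sum to $1$. Define*

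$$c_{J,C}=\frac{\mathbb E[Y\psi_C(Y)\mid Y\in J]}{\mathbb E[\psi_C(Y)\mid Y\in J]} .$$

*Then $\sum_C\psi_C(a)\,c_{J,C}\le c_J$.*

*Proof.* Let $X>0$ have the law of $Y-a$ given $Y\in J$. The function $M(\theta)=\mathbb Ee^{\theta X}$ is a smooth increasing bijection from $\mathbb R$ to $(0,\infty)$. Reweight the law of $X$ by $e_\theta(s)=e^{\theta s}/M(\theta)$. Let $m$, $\sigma^2$ and $\kappa$ be the mean, variance and third central moment of the reweighted law, as functions of $\theta$. Then

$$m>0,\qquad m'=\sigma^2,\qquad(\sigma^2)'=\kappa .$$

The reweighted law is a truncated Gaussian, hence log-concave. So $\kappa\le2\sigma^3$ by (F2).

*Step 1: a concave function.* Parametrize $h\in(0,\infty)$ by $h=1/M(\theta)$, and define $F(h)=h\,m(\theta)$. Since $dh/d\theta=-hm$, we have $F'(h)=m-\sigma^2/m$. Consequently,

$$\frac{d}{d\theta}F'(h)=\sigma^2-\frac{\kappa}{m}+\frac{\sigma^4}{m^2}\ \ge\ \sigma^2\Big(1-\frac{\sigma}{m}\Big)^2\ \ge\ 0 .$$

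As $h$ decreases in $\theta$, the function $F$ is concave. Also, $F(1)=\mathbb EX=c_J-a$.

*Step 2: comparison with an exponential tilt.* Fix $C$, and set

$$w_C=\mathbb E\psi_C(a+X),\qquad f(s)=\psi_C(a+s)/w_C,\qquad h_C=f(0).$$

Choose $\theta$ with $1/M(\theta)=h_C$. Then $\mathbb Ef(X)=\mathbb Ee_\theta(X)=1$, and $\log(f/e_\theta)$ is concave and vanishes at $0$. Hence $\{s\ge0:f(s)\ge e_\theta(s)\}$ is an interval containing $0$.

If this interval contains the support of $X$, then $f=e_\theta$ on the support, because both have mean one. Otherwise, let $s_0$ be its right endpoint. Then $(s-s_0)(f(s)-e_\theta(s))\le0$ for all $s\ge0$. In both cases $\mathbb E[Xf(X)]\le\mathbb E[Xe_\theta(X)]$, that is, $c_{J,C}-a\le m(\theta)$. Therefore

$$h_C\,(c_{J,C}-a)\le F(h_C).$$

*Step 3: averaging.* We have $\sum_Cw_C=1$ and $\sum_Cw_Ch_C=\sum_C\psi_C(a)=1$. By Step 2 and Jensen's inequality,

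$$\sum_C\psi_C(a)(c_{J,C}-a)=\sum_Cw_Ch_C(c_{J,C}-a)\le\sum_Cw_CF(h_C)\le F(1)=c_J-a .\qquad∎$$

*Proof of Theorem 4.2.* Assume first that the $b_i$ are linearly independent. Lemma B.1 gives the first inequality in (4.3) when $a$ is finite. Applying it after the reflection $Y\mapsto-Y$ gives the second when $a'$ is finite. Substituting into (4.1) and using $\varphi(a)-\varphi(a')=p_Jc_J$, we obtain

$$\Gamma\le\sum_i\sum_{J=(a,a')\in q_i}c_J\,[\varphi(a)-\varphi(a')]=\sum_i\gamma(q_i).$$

For general $b_i$, append $n$ independent Gaussian coordinates to $z$. This does not change $\Gamma$. For $0<\varepsilon<1$, the unit vectors $(\sqrt{1-\varepsilon^2}\,b_i,\ \varepsilon e_i)\in\mathbb R^{d+n}$ are linearly independent. With these vectors, every fixed decoder has distortion at least $d+n-\sum_i\gamma(q_i)$. By the continuity property of Section 3, the same holds at $\varepsilon=0$. This proves (4.2).

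If the $b_i$ are orthonormal, then $\mathbb E[z\mid Q]=\sum_ic_{q_i}(y_i)\,b_i$, and equality follows. ∎

## C Suboptimality of the KLT (Section 5.1)

### C.1 Entropy coding

Fix $\beta=2$, and define

$$g(\lambda)=\lambda-L_2(\lambda)=\sup_q\{\lambda\gamma(q)-2H(q)\}=\sup_q\sum_Jp_J\Big[\lambda c_J^2-2\log\frac1{p_J}\Big].\tag{C.1}$$

This function is finite, convex and non-decreasing.

**Lemma C.1 (Low-rate savings).** *We have $g(1)=0$, and $g(\lambda)>0$ for $\lambda>1$. Moreover, there is $c>0$ such that $g(1+\varepsilon)=O(e^{-c/\varepsilon})$ as $\varepsilon\downarrow0$.*

*Proof.* Let $\nu_J$ be the law of $Y$ given $Y\in J$. Then

$$\log\frac1{p_J}=\mathrm{KL}\big(\nu_J\,\|\,\mathcal N(0,1)\big)=\frac{c_J^2}2+\mathrm{KL}\big(\nu_J\,\|\,\mathcal N(c_J,1)\big).\tag{C.2}$$

So every term of (C.1) is non-positive at $\lambda=1$, and the one-cell quantizer gives $g(1)=0$.

Next, consider a single threshold $t\to\infty$, and put $p=1-\Phi(t)$. This quantizer has $\gamma\ge pt^2$ and $2H=(1+o(1))pt^2$. Hence $g(\lambda)>0$ for $\lambda>1$.

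For the upper bound, let $\lambda=1+\varepsilon\le2\log2$. We distinguish two kinds of cells.

- Suppose that $p_J\ge1/2$, and put $r=(1-p_J)/p_J\le1$. Cauchy–Schwarz for the covariance of $Y$ and $\mathbf 1_J(Y)$ gives $c_J^2\le r$. On the other hand, $2\log(1/p_J)=2\log(1+r)\ge2r\log2$. So the cell contributes at most $0$.
- Suppose that $p_J<1/2$. One of the two tails outside $J$ has mass above $1/4$, and by symmetry we may assume that it is the left one. The left endpoint of $J$ then satisfies $a>-1$. The Gaussian mean residual life is decreasing, so $c_J-a\le\mathbb E[Y+1\mid Y>-1]<2$. Thus $\mathcal N(c_J,1)$ gives mass at most $\Phi(2)$ to $J$. By (C.2), $2\log(1/p_J)\ge c_J^2+a_0$ with $a_0=-2\log\Phi(2)>0$. So the cell contributes at most $p_J(\varepsilon c_J^2-a_0)$.

By Jensen's inequality,

$$g(1+\varepsilon)\le\sup_q\sum_Jp_J(\varepsilon c_J^2-a_0)_+\le\mathbb E(\varepsilon Y^2-a_0)_+=O\big(e^{-a_0/(3\varepsilon)}\big).\qquad∎$$

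**Lemma C.2 (Sparse quantizers).** *If $H(q)\le\gamma(q)\le1/2$, then $\|c_q(Y)\|_{3/2}\le3\gamma(q)^{2/3}$.*

*Proof.* Write $\gamma=\gamma(q)$. Let $J_0$ be a most likely cell, and let $r=1-p_{J_0}$. Then

$$r\le\log(1/p_{J_0})\le H(q)\le\gamma .$$

Hölder's inequality gives $\|c_q\mathbf 1_{J_0^c}\|_{3/2}\le\gamma^{1/2}r^{1/6}\le\gamma^{2/3}$. Since $\mathbb Ec_q(Y)=0$, Cauchy–Schwarz gives $p_{J_0}|c_{J_0}|\le\sqrt{\gamma r}\le\gamma$. Hence $|c_{J_0}|\le2\gamma\le2\gamma^{2/3}$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 5.1.*

*Step 1: the covariance.* There are points $\lambda_1>1$, arbitrarily close to $1$, at which $g$ is differentiable and $g'(\lambda_1)\le g(\lambda_1)^{0.9}$. Otherwise we would have $(g^{0.1})'\ge0.1$ almost everywhere on an interval to the right of $1$. This would give $g(1+\varepsilon)\ge(\varepsilon/10)^{10}$, contradicting Lemma C.1.

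Fix such a point $\lambda_1<2$. The number $s:=g(\lambda_1)>0$ can be made as small as we wish. Put $h=s/g'(\lambda_1)$. Our choice gives $h\ge s^{0.1}$, and convexity with $g(1)=0$ gives $h\le\lambda_1-1$. Define

$$\lambda_2=\lambda_1-\frac{2h}3,\qquad\mu=\frac{\lambda_1+3\lambda_2}4=\lambda_1-\frac h2,\qquad\Sigma=\mathrm{Diag}(\lambda_1,\lambda_2).$$

The tangent to $g$ at $\lambda_1$ shows that $g(\mu)\ge s/2$. Since $1<\lambda_2<\mu<2$, convexity yields

$$g(\mu)-g(\lambda_2)\ \ge\ g(\mu)\,\frac{\mu-\lambda_2}{\mu-1}\ \ge\ \frac s2\cdot\frac h6\ \ge\ \frac{s^{1.1}}{12}.\tag{C.3}$$

*Step 2: the quantizers.* Let $q_1$ and $q_2$ attain the supremum in (C.1) up to an error $\eta>0$, at $\lambda_1$ and at $\mu$ respectively. Write $\gamma_i=\gamma(q_i)$. If $q$ is $\eta$-optimal at $\lambda$, then for every $t>0$,

$$\gamma(q)\le\frac{g(\lambda+t)-g(\lambda)+\eta}{t}.$$

The right derivatives of $g$ at $\mu$ and at $\lambda_1$ are at most $s^{0.9}$. Choosing first $t$ and then $\eta$ small, we can ensure that $\gamma_1,\gamma_2\le2s^{0.9}$ and $\eta\le s^2$.

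For small $s$, both quantizers have positive savings. Since $\lambda_1,\mu<2$, this gives $H(q_i)\le\gamma_i\le1/2$, so Lemma C.2 applies to both.

*Step 3: the code.* Take $b_1=(1,0)$ and $b_2=(1/2,\sqrt3/2)$, with the linear decoder

$$\hat x=\Sigma^{1/2}\big(b_1c_{q_1}(y_1)+b_2c_{q_2}(y_2)\big).$$

We have $\mathbb E[z\,c_{q_i}(y_i)]=\gamma_ib_i$, together with $b_1^\top\Sigma b_1=\lambda_1$, $b_2^\top\Sigma b_2=\mu$ and $2b_1^\top\Sigma b_2=\lambda_1$. Expanding the square,

$$\mathbb E\|x-\hat x\|^2=\mathrm{Tr}[\Sigma]-\lambda_1\gamma_1-\mu\gamma_2+\lambda_1\mathbb E[c_{q_1}(y_1)c_{q_2}(y_2)].$$

The correlation of $y_1$ and $y_2$ is $1/2$. By (F3) and Lemma C.2, the last term is at most

$$2\cdot9\,(2s^{0.9})^{4/3}\le46\,s^{1.2}.$$

The cost of the code is therefore at most $\mathrm{Tr}[\Sigma]-g(\lambda_1)-g(\mu)+2s^2+46s^{1.2}$. By (3.1), $\mathrm{KLT}_2(\Sigma)=\mathrm{Tr}[\Sigma]-g(\lambda_1)-g(\lambda_2)$. Using (C.3), we conclude that

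$$\mathrm{OPT}_2(\Sigma)-\mathrm{KLT}_2(\Sigma)\le-\frac{s^{1.1}}{12}+2s^2+46s^{1.2},$$

which is negative for small $s$. ∎

### C.2 Fixed-rate coding

*Proof of Proposition 5.2.* Let $\beta=1$, and let $D_K>0$ be the least distortion of a $K$-cell quantizer. Then

$$L_1(\lambda)=\min_K\{\lambda D_K+\log K\}.$$

On bounded sets of $\lambda$ only finitely many $K$ are relevant, so $L_1$ is piecewise linear. The optimal $K$ tends to infinity with $\lambda$. We can therefore pick $\lambda_1>\lambda_2$ in one linear piece, with $\lambda_1/\lambda_2<1+\delta$ and $\log K\ge R_0$.

Let $\Sigma=\mathrm{Diag}(\lambda_1,\lambda_2)$. An optimal KLT code uses the same optimal $K$-cell quantizer $q$ on both coordinates. Write $\gamma=\gamma(q)\in(0,1)$.

We keep $q$ and use the directions

$$b_\pm=\Big(\sqrt{(1+\rho)/2},\ \pm\sqrt{(1-\rho)/2}\Big),$$

whose inner product is $\rho$. The rate is unchanged. Let $c_\pm=c_q(\langle b_\pm,z\rangle)$ and $f(\rho)=\mathbb E[c_+c_-]$. The function $c_q$ has mean zero and first Hermite coefficient $\gamma$, so $f(\rho)=\gamma^2\rho+O(\rho^2)$.

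Regress $z_1$ on $c_++c_-$, and $z_2$ on $c_+-c_-$. The resulting distortion is

$$\lambda_1+\lambda_2-\lambda_1\frac{\gamma^2(1+\rho)}{\gamma+f(\rho)}-\lambda_2\frac{\gamma^2(1-\rho)}{\gamma-f(\rho)}.\tag{C.4}$$

At $\rho=0$ this equals the KLT distortion, and its derivative is $-(\lambda_1-\lambda_2)\gamma(1-\gamma)<0$. So a small $\rho>0$ strictly improves on the KLT. ∎

For the example of Section 5.1, the sign quantizer has $\gamma=2/\pi$ and $f(\rho)=\gamma^2\arcsin\rho$. Thus $f(1/2)=\gamma/3$, and (C.4) equals $7-57/(4\pi)$. The other natural KLT allocation spends both bits on the first coordinate. It gives $5D_4+2\approx2.587$, which is worse than one bit per coordinate.

## D Exact Optimality at High Rate (Theorem 5.4)

### D.1 The matrix lower bound

**Lemma D.1 (Stein kernels).** *The function $\tau$ in (5.1) is bounded, continuous and piecewise smooth, and it vanishes at every threshold. Moreover:*

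1. *$\mathbb E\tau(Y)=D(q)$, and $\mathbb E\tau'(Y)^2+\mathbb E\tau(Y)^2=D(q)$.*
2. *Along any sequence of quantizers with $D(q)\to0$, we have $\mathbb E\tau(Y)^2=o(D(q))$.*

*Proof.* The integral in (5.1) vanishes at both ends of $J$, by the definition of $c_J$. On a cell $(a,\infty)$ we have $\tau(t)=1-c_J(1-\Phi(t))/\varphi(t)$, which is bounded. Cells unbounded to the left are symmetric. Differentiating (5.1) gives

$$t\tau(t)-\tau'(t)=t-c_J\qquad\text{on }J.\tag{D.1}$$

Write $\mathbb E_J$ for expectation given $Y\in J$. Multiplying (D.1) by $t$ and integrating by parts gives $\mathbb E_J\tau=v_J$. Squaring (D.1) and integrating by parts gives $\mathbb E_J\tau'^2+\mathbb E_J\tau^2=v_J$. All boundary terms vanish. Averaging over the cells proves the first claim.

For the second claim, (F4) yields

$$\mathbb E_J\tau^2\le v_J^2+12v_J\,\mathbb E_J\tau'^2\le13v_J^2 .$$

Hence $\mathbb E\tau^2\le13\,D(q)\max_Jv_J$, and it suffices to show that $\max_Jv_J\to0$.

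If $J$ has left endpoint $a>0$, then $Y-a$ given $Y\in J$ is stochastically dominated by an exponential variable of rate $a$. So $v_J\le2/a^2$, and the same bound holds for cells in the negative half-line. A cell with $v_J\ge\delta$ therefore lies within distance $\sqrt{2/\delta}$ of the origin, and it has length at least $\sqrt\delta$. Its probability is at least some $p(\delta)>0$, which forces $D(q)\ge\delta\,p(\delta)$. Thus no such cell exists once $D(q)$ is small enough. ∎

*Proof of Proposition 5.3.* Let $K=G^{-1}$, and let $\pi$ be the density of $y\sim\mathcal N(0,G)$. Abbreviate $\tau_i=\tau_i(y_i)$, and define

$$S_i=-\frac{\partial_i(\tau_i\pi)}{\pi}=(Ky)_i\,\tau_i-\tau_i' .$$

Since $\tau_i$ vanishes at the thresholds of $q_i$, integrating in $y_i$ over one cell gives $\mathbb E[S\mid Q]=0$. Integration by parts also gives $\mathbb E[yS^\top]=\mathsf D$. Hence the error $e=y-\mathbb E[y\mid Q]$ satisfies $\mathbb E[eS^\top]=\mathsf D$.

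For $i\ne j$, the function $S_j$ is smooth in $y_i$, and

$$\mathbb E[S_iS_j]=\mathbb E[\tau_i\,\partial_iS_j]=K_{ij}\mathsf T_{ij}.$$

For $i=j$, we use the identity $\mathbb E[(Ky)_i^2\tau_i^2]=K_{ii}\mathbb E\tau_i^2+2\mathbb E[(Ky)_i\tau_i\tau_i']$ and Lemma D.1. They give

$$\mathbb ES_i^2=\mathbb E\tau_i'^2+K_{ii}\mathbb E\tau_i^2=D(q_i)+(K_{ii}-1)\mathsf T_{ii}.$$

So $\mathbb E[SS^\top]=\mathsf D+(K-I)\circ\mathsf T$. Since $\mathbb E[ee^\top]=BEB^\top$, we obtain

$$0\preceq\mathbb E\big[(e-S)(e-S)^\top\big]=BEB^\top-\mathsf D+(K-I)\circ\mathsf T .\qquad∎$$

### D.2 Stability of Hadamard's inequality

For an invertible $B$ with unit rows, let $W=B^{-\top}\Sigma B^{-1}$. Denote its diagonal entries in decreasing order by $w_1\ge\dots\ge w_d$, and set

$$\theta^2=\sum_{i\ne j}\big(G_{ij}^2+W_{ij}^2\big).$$

**Lemma D.2.** *Fix $\Sigma\succ0$ and a compact set $\mathcal B$ of invertible matrices with unit rows. There are $c,C>0$ such that, for all $B\in\mathcal B$:*

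1. *$\sum_i\log(w_i/\lambda_i)\ge c\,\theta^2$;*
2. *$\sum_i|\log(w_i/\lambda_i)|\le C\theta^2$;*
3. *$\sum_{i,j}|W_{ij}|\,|(G^{-1}-I)_{ij}|\le C\theta^2$.*

*Proof.* All implicit constants depend only on $\Sigma$ and $\mathcal B$.

*Claim 1.* Let $A$ be a positive definite $d\times d$ matrix with unit diagonal. Its eigenvalues $r_i\in(0,d]$ sum to $d$, so

$$-\log\det A=\sum_i(r_i-1-\log r_i)\ge\frac{\|A-I\|_F^2}{2d^2}.$$

Let $\bar W_{ij}=W_{ij}/\sqrt{W_{ii}W_{jj}}$. Since $\det W=\det\Sigma/\det G$, we have

$$\sum_i\log(w_i/\lambda_i)=-\log\det\bar W-\log\det G .$$

Both $\bar W$ and $G$ have unit diagonal, and the $W_{ii}$ are bounded on $\mathcal B$. The claim follows.

*Claim 2.* The left-hand side is bounded on $\mathcal B$, so we may assume that $\theta$ is small. The matrix $WG=B^{-\top}\Sigma B^\top$ is similar to $\Sigma$. So is the symmetric matrix $G^{1/2}WG^{1/2}$, which differs from $\mathrm{Diag}(W_{ii})$ by $O(\theta)$. Weyl's inequality gives $|w_i-\lambda_i|=O(\theta)$.

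To improve this bound, write $WG=\mathrm{Diag}(W_{ii})+F$. Then $\|F\|=O(\theta)$, and

$$F_{ii}=\sum_{j\ne i}W_{ij}G_{ji}=O(\theta^2).$$

Let $P$ be the minimal polynomial of $\Sigma$. Expanding the $(i,i)$ entry of $P(WG)=0$ in powers of $F$, we get

$$0=P(W_{ii})+P'(W_{ii})F_{ii}+O(\theta^2).$$

Hence $P(w_i)=O(\theta^2)$ for all $i$. The roots of $P$ are simple and $w_i$ is close to $\lambda_i$, so $|w_i-\lambda_i|=O(\theta^2)$.

*Claim 3.* We use the identity

$$G^{-1}-I=-(G-I)+(G-I)G^{-1}(G-I).$$

It shows that the off-diagonal entries of $G^{-1}-I$ are $O(\theta)$, and that its diagonal entries are $O(\theta^2)$. The corresponding entries of $W$ are $O(\theta)$ and $O(1)$. ∎

### D.3 Concluding the argument

*Proof of Theorem 5.4.* Suppose that the claim fails. Then there is a sequence $\beta\to0$, with codes whose cost $\mathcal C$ is strictly below $\mathrm{KLT}_\beta(\Sigma)$. By the continuity property of Section 3, we may take each $B$ invertible. We may also take the decoder to be the conditional mean. All asymptotic notation refers to this sequence.

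*Step 1: the scalar cost.* We have $L_\beta(\lambda)=\beta L_1(\lambda/\beta)$, and $L_1$ is concave. By (F5), for each $k>0$,

$$L_1(kt)-L_1(t)\to\tfrac12\log k\qquad\text{as }t\to\infty .$$

Comparing derivatives with chords and letting $k\to1$ gives $tL_1'(t)\to1/2$, for both one-sided derivatives. Integrating, we find that

$$L_\beta(w)-L_\beta(\lambda)=\frac\beta2\,(1+o(1))\log\frac w\lambda ,\tag{D.2}$$

uniformly for $w,\lambda$ in compact subsets of $(0,\infty)$. By (F5), we also have

$$\mathrm{KLT}_\beta(\Sigma)/\beta=\tfrac12\log\det(\Sigma/\beta)+O(1).\tag{D.3}$$

*Step 2: every quantizer is fine.* Let $\Delta=\sum_iH(q_i)-H(Q)\ge0$ be the redundancy of the indices. The Gaussian law maximizes entropy for a given covariance, so

$$H(Q)\ge I(z;Q)\ge-\tfrac12\log\det E .$$

Moreover, $\mathrm{Tr}[\Sigma E]/\beta-\log\det(\Sigma E/\beta)\ge d$. Since $R(q_i)\ge H(q_i)$ for both notions of rate, it follows that

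$$\frac{\mathcal C}\beta\ \ge\ \frac{\mathrm{Tr}[\Sigma E]}{2\beta}+\Delta+\frac d2+\frac12\log\det(\Sigma/\beta).$$

Comparing with (D.3) gives $\mathrm{Tr}[E]=O(\beta)$ and $\Delta=O(1)$. By Theorem 4.2,

$$\sum_iD(q_i)\le\mathrm{Tr}[E]=O(\beta).$$

Lemma D.1 and Cauchy–Schwarz now give

$$\max_{i,j}|\mathsf T_{ij}|=o(\beta).\tag{D.4}$$

*Step 3: the transforms do not degenerate.* Pass to a subsequence along which $B\to B_\infty$. The vector $(c_{q_i}(y_i))_i$ differs from $y$ by $\sum_iD(q_i)\to0$ in mean square. Its law therefore converges weakly to $\mathcal N(0,B_\infty B_\infty^\top)$, and the product of its marginals converges weakly to $\mathcal N(0,I)$.

The relative entropy between the law of this vector and the product of its marginals is $\Delta=O(1)$. By (F6), the relative entropy between the two limits is finite. Hence $B_\infty$ is invertible, and Lemma D.2 applies along the subsequence with fixed constants.

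*Step 4: comparison with the KLT.* By Proposition 5.3, (D.4) and the third claim of Lemma D.2,

$$\mathrm{Tr}[\Sigma E]=\mathrm{Tr}[W\,BEB^\top]\ \ge\ \sum_iW_{ii}D(q_i)-o(\beta)\,\theta^2 .$$

Adding the rates and using the definition of $L_\beta$, we get

$$\mathcal C\ge\sum_iL_\beta(w_i)-o(\beta)\,\theta^2 .$$

Finally, (D.2) and the first two claims of Lemma D.2 yield

$$\mathcal C-\mathrm{KLT}_\beta(\Sigma)\ \ge\ \frac\beta2\sum_i\log\frac{w_i}{\lambda_i}-o(\beta)\sum_i\Big|\log\frac{w_i}{\lambda_i}\Big|-o(\beta)\,\theta^2\ \ge\ \Big(\frac c2-o(1)\Big)\beta\,\theta^2 .$$

The right-hand side is non-negative for small $\beta$. This contradicts $\mathcal C<\mathrm{KLT}_\beta(\Sigma)$. ∎

## E Auxiliary Results

We use the following published results.

**(F1)** [Pré73] The convolution of a Gaussian density with the indicator of a convex set is log-concave.

**(F2)** [BE15] If $X$ is a real random variable with a log-concave density, then $\mathbb E(X-\mathbb EX)^3\le2\,\mathrm{Var}(X)^{3/2}$.

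**(F3)** (Gaussian hypercontractivity; see [O'D14, Chapter 11].) If $Y,Y'$ are jointly Gaussian standard normal variables with correlation $\rho\in[0,1]$, then

$$\mathbb E[f(Y)h(Y')]\le\|f(Y)\|_{1+\rho}\,\|h(Y')\|_{1+\rho}.$$

**(F4)** [Bob99] If $X$ is a real random variable with a log-concave density and $f$ is locally Lipschitz, then $\mathrm{Var}(f(X))\le12\,\mathrm{Var}(X)\,\mathbb Ef'(X)^2$.

**(F5)** For either notion of rate, $L_1(t)-\frac12\log t$ has a finite limit as $t\to\infty$. For entropy coding, this is the scalar Gaussian case of [GLL02], and the limit is attained by uniform quantizers [GP68]. For fixed-rate coding, it follows from $K^2D_K\to\sqrt3\,\pi/2$ [BW82].

**(F6)** [Pos75] Relative entropy is jointly lower semicontinuous under weak convergence of probability measures on $\mathbb R^d$.
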